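# High-Dimensional Dynamic Covariance Models with and without Conditioning Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse $p\times p$ covariance matrix that varies with $d$ covariates is usually estimated by averaging over observations with similar covariates, at a rate that deteriorates with $d$. We show that when $p\ge n$ the responses can find their own neighbors, and the relevant quantity is the dimension $k$ of the set of covariance matrices. An estimator that never sees the covariates recovers the $n$ covariance matrices of the sample at the rate that is minimax when the covariates are seen. This rate does not involve $d$. For centered, exactly sparse models, a polynomial-time method attains the rate of effective dimension $\min\{d,\,k+d/2,\,2k+2\}$. Any improvement of this exponent would solve a testing problem that we prove to be beyond all low-degree statistics. The gap closes when the set of covariance matrices is regular. One reweighting step then turns any consistent pilot, such as a random forest, into an estimator with the minimax entrywise error $(\log p/n)^{1/(2+k)}+(\log n/n)^{1/d}$, uniformly over the covariate space.

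## 1 Introduction

Let $(Y_i,U_i)$, $i=1,\dots,n$, be independent copies of a response $Y\in\mathbb R^p$ and a covariate $U$, typically in $[0,1]^d$. Write $m(u)=E(Y\mid U=u)$ and $\Sigma(u)=\{\sigma_{jl}(u)\}=\operatorname{Cov}(Y\mid U=u)$. We consider sparse $\Sigma(u)$ with $p\ge n$, and two targets: the matrices $\Sigma_i=\Sigma(U_i)$ of the observed units, and the whole function $\Sigma(\cdot)$.

The first target describes, for example, the brain connectivity present at each scan. The second is needed to forecast portfolio risk. In both cases many covariates may matter, and kernel smoothing suffers from the curse of dimensionality. Yu, Zhou, Zhang, Chen and Zhu (2025) therefore let the responses guide the weights, through an honest random forest. Their entrywise error bound is $(\log p/n)^\gamma$ with $\gamma<0.07/d$. It leaves open whether response-guided weights can overcome the curse, and how far.

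In this paper we answer that question by using the size of the response. For a matrix $B$ of bounded norm, the single number $Y_i^\top BY_i/p$ estimates $\operatorname{tr}(B\Sigma_i)/p$ to accuracy $p^{-1/2}$ when $m=0$. Observations with similar covariance matrices can thus be recognized and pooled, however far apart their covariates are. The difficulty is that the useful matrices $B$ must be learned from the same kind of data.

Let $k$ be the covering dimension of the range of $\Sigma(\cdot)$. It can equal one even if all $d$ covariates act nonlinearly. Suppose that $m=0$, that rows have boundedly many nonzero entries, and that $\log p=n^{o(1)}$. We obtain normalized squared Frobenius errors $n^{-2/(2+e)+o(1)}$ for $\Sigma_1,\dots,\Sigma_n$, with the following effective dimensions $e$.

| Setting | $e$ | Optimality |
|---|---|---|
| Smoothing over the covariates (benchmark) | $d$ | |
| Any estimator, with or without covariates | $k$ | minimax (Theorem 1) |
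| Polynomial time, with covariates | $\min\{d,k+d/2,2k+2\}$ | low-degree barrier (Theorems 2, 3) |
| Polynomial time, without covariates | $2k+2$ | low-degree barrier (Theorems 2, 3) |
| Polynomial time, regular range, with or without covariates | $k$ | minimax (Theorems 4, 5) |

For the observed units, then, there is no statistical curse of dimensionality in $d$, and its computational counterpart stops growing at $d=2k+4$. At new covariate values, the only additional cost is that of interpolating noiseless data.

### 1.1 Related work

Static sparse covariance estimation is treated by Bickel and Levina (2008), Rothman, Levina and Zhu (2009) and Cai and Zhou (2012). Chen and Leng (2016) combined thresholding with kernel smoothing in one covariate. Alakus, Larocque and Labbe (2023) used forests for fixed $p$, and Yu et al. (2025) did so for large $p$. These dynamic methods pool observations within regions of the covariate space.

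Several ideas below come from latent variable models for means. Gao, Lu and Zhou (2015) showed by least squares over all labelings that an unobserved design can be harmless in graphon estimation. Xu (2018) analyzed spectral thresholding there, and Zhang, Levina and Zhu (2017) compared two units through their inner products with others. Closest to our Theorem 4(ii) is Feng (2023), who attains optimal uniform rates in nonlinear factor models by matching on some coordinates and estimating on others. These results rely on independent or weakly dependent noise entries. They do not apply to $YY^\top$, whose $p^2$ entries are determined by $p$ numbers.

Kernel spectral clustering of covariance mixtures with a fixed number of classes was studied by Couillet and Benaych-Georges (2016). Low-degree barriers are known for graphons (Luo and Gao, 2024) and for sparse mean mixtures (Löffler, Wein and Bandeira, 2020; Even, Giraud and Verzelen, 2025). We use the framework surveyed by Kunisky, Wein and Bandeira (2019), in the samplewise form of Brennan et al. (2021). To our knowledge, the rates in the last four rows of the table have not been established for dynamic covariance models.

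### 1.2 Notation

The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. For symmetric $p\times p$ matrices, put
$$\langle A,B\rangle=p^{-1}\operatorname{tr}(AB),\qquad \|A\|_\circ=p^{-1/2}\|A\|_F\le\|A\|_2 .$$
The $j$th largest eigenvalue is $\mu_j(\cdot)$, and $A_+$ is the positive part of $A$. Define
$$\mathcal L_n=\frac1n\sum_{i=1}^n\|\widehat\Sigma_i-\Sigma_i\|_\circ^2,\qquad h_n=\Big(\frac{\log p}{n}\Big)^{\frac1{2+k}},\qquad r_n=h_n+\Big(\frac{\log n}{n}\Big)^{\frac1d},$$
and $d_*=\min\{d,k+d/2,2k+2\}$. The *fine cubes* partition $[0,1]^d$ and have side $w_n=1/\lfloor\{n/(10\log n)\}^{1/d}\rfloor$. Positive constants $c,C$ do not depend on $n$ or $p$. They depend on the sparsity level $c_0$ only when it is declared fixed.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The Supplementary Materials discuss the conditions and contain the proofs. The paper is theoretical and reports no numerical experiments.

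## 2 Methodology

We first search over all groupings of the observations. Let $M$ be the constant in the conditions of Section 3, and let $\mathcal G=p^{-1}\mathbb Z\cap[-M,M]$. Let $\mathcal B(s,\Lambda)$ consist of the symmetric matrices with entries in $\mathcal G$, at most $s$ nonzero off-diagonal entries per row, and spectral norm at most $\Lambda$. Let $\mathcal F(K,s,\Lambda)$ consist of the sequences $f=(a_i,B_i)_{i\le n}$ in $\mathcal G^p\times\mathcal B(s,\Lambda)$ with at most $K$ distinct terms. The *grouping estimator* is $\widehat\Sigma_i=B_i$, where $f\in\mathcal F$ minimizes
$$Q(f)=\sum_{i=1}^n\Big\{(Y_i-a_i)^\top(3\Lambda I-2B_i)(Y_i-a_i)+\|B_i\|_F^2\Big\}. \tag{1}$$
When all $a_i=0$, this is $\sum_i\|Y_iY_i^\top-B_i\|_F^2$ up to a constant, the criterion that the splits of Yu et al. (2025) decrease.

The search is exponential in $n$. Our second estimator finds the groups spectrally. It rests on the identity $E\{(Y_i^\top Y_{i'})^2/p\mid U_i,U_{i'}\}=\langle\Sigma_i,\Sigma_{i'}\rangle$, valid for $i\ne i'$ and $m=0$.

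**Algorithm 1 (spectral grouping).** The input is an integer $K$ and an initial partition of the sample into $N$ nonempty groups. These are either singletons or the observations in covariate cubes.

1. Set $W_{ii'}=(Y_i^\top Y_{i'})^2/p$ for $i\ne i'$ and $W_{ii}=0$. Let $P$ be the $n\times n$ projection that averages within groups. Compute $\widehat G=(PWP-\tau I)_+$ with $\tau=\sqrt N\log^3n$.
2. Cluster the rows of $\widehat G^{1/2}$ by a constant-factor approximation to $K$-means.
3. In each cluster, return the element of $\mathcal B(c_0,(c_0+1)M)$ closest in Frobenius norm to the average of $Y_iY_i^\top$.

Step 2 takes polynomial time (Kanungo et al., 2004). In Step 3 the norm constraint holds automatically. What remains is to choose a maximum-weight subgraph with degrees at most $c_0$, which also takes polynomial time (Gabow, 1983).

Our third estimator refines a pilot. From an independent sample $(Y'_\nu,U'_\nu)_{\nu\le n}$, obtained by splitting the data, compute estimates $B_\nu$ of $\Sigma(U'_\nu)$. Clip their eigenvalues to $[0,M]$, which cannot increase their Frobenius errors. Define the seminorm
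$$\|A\|_B^2=\frac1n\sum_{\nu=1}^n\langle A,B_\nu\rangle^2 .$$
Let $\mathcal T_\lambda$ apply a generalized thresholding rule to the off-diagonal entries. Such a rule sends $[-\lambda,\lambda]$ to zero and moves no number by more than $\lambda$.

**Algorithm 2 (response-guided weights).** The input is a bandwidth $h$ and a threshold $\lambda$.

1. Without covariates, set $X_i=Y_i$. With covariates, pair the observations within each fine cube, leaving out at most one. Let $X_i$ be the difference of the responses in the $i$th pair, divided by $\sqrt2$.
2. With $\phi(t)=\min\{1,(2-t)_+\}$, set $\beta_{ii'}=\phi(\|X_iX_i^\top-X_{i'}X_{i'}^\top\|_B/h)$.
3. Set $\widehat\Sigma_i=\mathcal T_\lambda\big(\sum_{i'}\beta_{ii'}X_{i'}X_{i'}^\top/\sum_{i'}\beta_{ii'}\big)$.
4. With covariates, set $\widehat\Sigma(u)=\widehat\Sigma_i$ for a pair $i$ in the fine cube of $u$, or $\widehat\Sigma(u)=I$ if there is none.

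Step 1 is the classical differencing device for removing an unknown mean.

## 3 Theory

Throughout, $n\to\infty$, $p\ge n$ and $\log p=o(n)$. The integers $k,d\ge1$, the exponent $q\in[0,1)$ and the constant $M\ge1$ are fixed. In lower bounds, $M$ is sufficiently large in terms of $k$ and $d$.

### Regularity Conditions

**(a)** $U$ is uniform on $[0,1]^d$, and every entry of $m(\cdot)$ and $\Sigma(\cdot)$ is $M$-Lipschitz for $\|\cdot\|_\infty$.

**(b)** $\|m(u)\|_\infty\le M$ and $\|\Sigma(u)\|_2\le M$. For every vector $a$ and symmetric $A$ with $\|A\|_2\le1/M$, the error $\varepsilon=Y-m(U)$ satisfies
$$E\big[\exp\{a^\top\varepsilon+\varepsilon^\top A\varepsilon-\operatorname{tr}(A\Sigma(u))\}\mid U=u\big]\le\exp\{M^2(\|a\|_2^2+\|A\|_F^2)\}.$$

**(c)** $\max_j\sum_l|\sigma_{jl}(u)|^q\le c_0$ for all $u$, where $0^0=0$ and $c_0\ge1$ may grow with $p$.

**(d)** For each $h\in(0,1]$, the covariate space is a union of at most $Mh^{-k}$ sets on each of which every entry of $m$ and $\Sigma$ varies by at most $h$.

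**(e)** For every difference $\Delta=\Sigma(u)-\Sigma(v)$, the numbers $\|\Delta\|_{\max}$, $\|\Delta\|_\circ$ and $\{E\langle\Delta,\Sigma(U)\rangle^2\}^{1/2}$ are within a factor $M$ of one another. Moreover, for all $u$ and $h\in(0,1]$,
$$M^{-1}h^k\le \Pr\{\|\Sigma(U)-\Sigma(u)\|_{\max}\le h\}\le Mh^k .$$

Conditions (a) and (c) correspond to the design, smoothness and sparsity assumptions of Yu et al. (2025). Condition (b) is stronger than their marginal tail condition; Section S.1 explains why some strengthening is necessary. The sets in (d) are arbitrary and unknown, and (a) implies (d) with $k=d$ and a larger $M$. We call the range *regular* when (e) holds. Each theorem assumes only the conditions it names.

**Theorem 1 (Minimax estimation without covariates).** *Suppose $c_0h_n^{1-q}\le M$.*

*(i) Under (b)–(d), take $K=\lceil Mh_n^{-k}\rceil$, $s=\lfloor c_0h_n^{-q}\rfloor$ and $\Lambda=3M$. With probability at least $1-e^{-p}$, the grouping estimator satisfies*
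$$\mathcal L_n\le Cc_0\,(\log p/n)^{(2-q)/(2+k)} .$$

*(ii) Suppose also that $d\ge k$, $c_0\ge2$ and $c_0h_n^{-q}\le\sqrt p$. For large $n$ and any estimator based on $(Y_i,U_i)_{i\le n}$, some centered Gaussian model satisfying (a)–(d) has $\Pr(\mathcal L_n\ge c\,c_0h_n^{2-q})\ge1/3$.*

Part (i) places no restriction on the covariate space and needs no continuity in $u$. Taking $k=d$ shows that, under (b), discarding the covariates costs nothing in rate even over the full Lipschitz class.

When covariates satisfying (a) are available, we can average the $\widehat\Sigma_i$ over each fine cube to define $\widehat\Sigma(u)$. With probability tending to one,
$$\int\|\widehat\Sigma(u)-\Sigma(u)\|_\circ^2\,du\le4\mathcal L_n+Cc_0(\log n/n)^{(2-q)/d}. \tag{2}$$
So bounds on $\mathcal L_n$ also give bounds at new covariate values.

**Theorem 2 (Estimation in polynomial time).** *Assume (b)–(d) with $m=0$, $q=0$ and $c_0$ fixed. Algorithm 1, tuned as in the proof, has the following errors.*

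*(i) With singleton groups, and hence without covariates, $\mathcal L_n=O_p\{h_n^2+(\log^6n/n)^{1/(2+k)}\}$.*

*(ii) Under (a), with cubes as groups, $\mathcal L_n=O_p\{h_n^2+(\log^3n/n)^{2/(2+k+d/2)}\}$.*

*(iii) Under (a), with Step 3 applied directly to cubes, $\mathcal L_n=O_p\{(\log p/n)^{2/(2+d)}\}$.*

*If $\log p=n^{o(1)}$, the best of these rates is $n^{-2/(2+d_*)+o(1)}$.*

The exponents have a simple origin. At resolution $h$ there are $K\asymp h^{-k}$ distinguishable matrices, each contributing an eigenvalue of order $nh^2/K$ to the Gram matrix. The noise level is $\sqrt N$, where $N\lesssim\min(h^{-d},n)$. Pooling distant cubes starts to help at $d=2k$, and the covariates stop helping at $d=2k+4$. If $\log p\ge\sqrt n\log^3n$, part (i) is already minimax.

We next give evidence that $d_*$ cannot be improved. A statistic has *order at most $D$* if it is a sum of functions, square integrable under the null, each involving at most $D$ observations. This includes all polynomials of degree $D$ and all square-integrable U-statistics of order $D$.

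**Theorem 3 (A matching low-degree barrier).** *Let $d>k$, $q=0$, $c_0=2$ and $1/(2+d_*)<\alpha<1/(2+k)$. There are hypotheses $H_0$ and $H_1$ for $2n$ observations $(Y_i,U_i)$ with the following properties.*

*(i) Suppose an estimator has $\mathcal L_n=o_p(n^{-2\alpha})$ uniformly over the centered Gaussian models satisfying (a)–(d). Then one call to it and polynomially many further operations give a randomized test whose two error probabilities tend to zero.*

*(ii) There is $\zeta>0$ such that, uniformly over statistics $f$ of order at most $n^\zeta$,*
$$|E_1f-E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

Both parts are unconditional. To conclude that no polynomial-time estimator beats $d_*$ when $\log p=n^{o(1)}$, one must assume that (ii) reflects true hardness of this testing problem. That is the usual low-degree heuristic. It is unproved, and its most general forms have counterexamples (Buhai et al., 2025). Taking $d\ge2k+4$ gives the barrier $2k+2$ for estimators without covariates.

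The hard models contain many weak, unrelated dependence patterns. For a regular range the barrier disappears, and the guarantees become uniform.

**Theorem 4 (Uniform rates from any consistent pilot).** *Assume (b), (c), (e) and $p\ge n^{4/(2+k)}$. Suppose that $n^{-1}\sum_\nu\|B_\nu-\Sigma(U'_\nu)\|_\circ^2=o_p(1)$.*

*(i) Under (a), run Algorithm 2 with covariates, $h=C_1r_n$ and $\lambda=C_2r_n$, where first $C_1$ and then $C_2$ are chosen large enough. With probability tending to one, simultaneously for all $u\in[0,1]^d$,*
$$\|\widehat\Sigma(u)-\Sigma(u)\|_{\max}\le Cr_n,\quad \|\widehat\Sigma(u)-\Sigma(u)\|_2\le Cc_0r_n^{1-q},\quad \|\widehat\Sigma(u)-\Sigma(u)\|_\circ^2\le Cc_0r_n^{2-q}.$$
*On the same event, all off-diagonal zeros are estimated as zero, and all entries exceeding $2\lambda$ in absolute value receive the correct sign.*

*(ii) If $m=0$, the same conclusions hold without covariates and without (a), simultaneously for all $\widehat\Sigma_i-\Sigma_i$, with $h_n$ in place of $r_n$ throughout.*

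The pilot may converge arbitrarily slowly, and the condition on $p$ is automatic for $k\ge2$. In (i), the forest of Yu et al. (2025) is a valid pilot whenever their Frobenius bound tends to zero. For fixed $c_0$, so is the thresholded sample covariance on cubes of side about $(\log p/n)^{1/(2+d)}$, by (S1) and (S3) below. In (ii), Algorithm 1 is a valid pilot when $q=0$ and $c_0$ is fixed.

Suppose in addition that the eigenvalues of $\Sigma(u)$ are bounded away from zero and $c_0r_n^{1-q}\to0$. Then $\widehat\Sigma(u)$ is positive definite. Its inverse has the same spectral and Frobenius rates, because $\widehat\Sigma^{-1}-\Sigma^{-1}=\widehat\Sigma^{-1}(\Sigma-\widehat\Sigma)\Sigma^{-1}$.

**Theorem 5 (Optimality of the uniform rates).** *Let $d\ge k$ and $c_0\ge3$, and let $\|\cdot\|$ be any of $\|\cdot\|_{\max}$, $\|\cdot\|_2$, $\|\cdot\|_\circ$. For large $n$ and any estimator, some centered Gaussian model satisfying (a)–(e) has*
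$$\Pr\Big\{\sup_u\|\widehat\Sigma(u)-\Sigma(u)\|\ge cr_n\Big\}\ge1/3 .$$
*The same holds for $\max_i\|\widehat\Sigma_i-\Sigma_i\|$ with $h_n$ in place of $r_n$.*

Theorem 4 is therefore minimax in the max norm, and in all three norms when $q=0$ and $c_0$ is fixed. The rate is free of $d$ whenever $d\le k+2$. If $\log p=n^{1-\gamma}$, it is free of $d$ for all $d<(2+k)/\gamma$.

For fixed $p\ge k$, in contrast, the same class admits no rate faster than $n^{-1/(2+d)}$; see the end of Section S.2.6. Thus, for $k<d$ and $p$ polynomial in $n$, estimating the large matrix uniformly in the max norm is polynomially easier than estimating a small one.

## 4 Conclusion

A high-dimensional response carries enough information to locate its own covariance matrix. The minimax error at the observed units is governed by the dimension of the range of $\Sigma$, whether or not covariates are recorded. Covariates still serve to interpolate to new units and, for irregular ranges, to make computation easier. For regular ranges, a forest need only be consistent: one reweighting step supplies the optimal uniform rate. We have not treated serial dependence, unbounded factor eigenvalues, or data-driven tuning.

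# Supplementary Materials

## S.1 Justification of the conditions

**Condition (b).** By diagonalization, its moment bound holds for Gaussian errors with $\|\Sigma(u)\|_2\le M/4$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), it also holds, for large $M$, for bounded linear images of vectors with independent sub-Gaussian coordinates.

Marginal tail bounds cannot suffice for Theorem 1. Take $Y=\sqrt V Z$ with $Z$ standard normal and $V$ uniform on $[1,2]$. The law of $Y$ is the same whether $V$ is a function of $U$ or is independent of $U$. The conditional covariance is $VI$ in the first case and $1.5I$ in the second.

**Condition (e).** Let $\Sigma(u)=\Gamma(\theta(u))$, where $\theta(U)$ has a density on $[0,1]^k$ bounded above and below. Suppose that, uniformly in $p$, the map $\Gamma$ is bounded, is bi-Lipschitz for both $\|\cdot\|_{\max}$ and $\|\cdot\|_\circ$, and has a Lipschitz derivative for $\|\cdot\|_\circ$. Then (e) holds.

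Only the lower bound on $E\langle\Delta,\Sigma(U)\rangle^2$ needs proof. Let $\Delta=\Gamma(t)-\Gamma(t')$ and $x=\|t-t'\|_\infty>0$, and fix a small $a>0$. If $x\ge a$, set $(z,z')=(t,t')$. Otherwise choose $z,z'\in[0,1]^k$ within distance $a$ of $t$ with $z-z'=(a/x)(t-t')$. Taylor's formula then gives $\Gamma(z)-\Gamma(z')=(a/x)\Delta+O(a^2)$. In both cases,
$$\langle\Delta,\Gamma(z)-\Gamma(z')\rangle\ge ca\|\Delta\|_\circ .$$
The Lipschitz function $\langle\Delta,\Gamma(\cdot)\rangle/\|\Delta\|_\circ$ is therefore bounded away from zero on a ball of constant radius, as required.

Model 1 of Yu et al. (2025) is of this form with $k=1$, after rescaling. It remains so with the index $\theta(u)=2\operatorname{dist}\{u_1+g(u_2,\dots,u_d),\mathbb Z\}$ for any Lipschitz $g$. This index is uniformly distributed and can involve every covariate.

Finally, when $m=0$, a packing argument shows that (e) implies (d) with a larger $M$.

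## S.2 Proofs

### S.2.1 Preliminaries

Condition on the covariates. By (b) and Chernoff's bound, for fixed $a_i$ and symmetric $A_i$, with probability at least $1-2e^{-t}$,
$$\Big|\sum_i\{a_i^\top\varepsilon_i+\varepsilon_i^\top A_i\varepsilon_i-\operatorname{tr}(A_i\Sigma_i)\}\Big|\le C\Big\{t\sum_i(\|a_i\|_2^2+\|A_i\|_F^2)\Big\}^{1/2}+Ct\max_i\|A_i\|_2. \tag{S1}$$

By (c), every difference $\Delta=\Sigma(u)-\Sigma(v)$ satisfies
$$\|\Delta\|_\circ^2\le2c_0\|\Delta\|_{\max}^{2-q}. \tag{S2}$$

Suppose $\|S-\Sigma\|_{\max}\le\lambda/2$ with $\lambda\le1$. Treating $|\sigma_{jl}|\le\lambda/2$ and $|\sigma_{jl}|>\lambda/2$ separately gives
$$|\mathcal T_\lambda(S)_{jl}-\sigma_{jl}|\le3\min(|\sigma_{jl}|,\lambda/2),\qquad j\ne l. \tag{S3}$$
Summing along rows bounds the spectral error by $Cc_0\lambda^{1-q}$ and the squared $\circ$-error by $Cc_0\lambda^{2-q}$. This is the argument of Rothman et al. (2009).

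Since $nw_n^d\ge10\log n$, with probability tending to one every fine cube contains at least $nw_n^d/2$ observations. On this event, write $\widehat\Sigma(u)-\Sigma(u)$ as the cube average of $(\widehat\Sigma_i-\Sigma_i)+(\Sigma_i-\Sigma(u))$. Jensen's inequality and (S2) then give (2).

The lower bounds share one construction. Let $1/\delta$ be an integer. Divide the unit cube, in either the first $k$ or all $d$ coordinates, into cells of side $\delta$. Let $g(u)$ be the cell of $u$, and put
$$\psi(u)=\min\{\delta,\ 4\operatorname{dist}_\infty(u,\partial g(u))\},\qquad A(\Pi)=\begin{pmatrix}0&\Pi\\ \Pi^\top&0\end{pmatrix},$$
padding $A(\Pi)$ with zeros to order $p$. The *core* of a cell is the part where $\psi=\delta$; it occupies a fixed fraction of the cell. In any norm, a function $\psi(u)A_{g(u)}$ is Lipschitz with constant $4\max_g\|A_g\|$.

### S.2.2 Proof of Theorem 1

Write $m_i=m(U_i)$ and $R(f)=\sum_i(\|a_i-m_i\|_2^2+\|B_i-\Sigma_i\|_F^2)$.

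**Lemma S1.** *Assume (b), let $s\ge1$, and fix $\Lambda\ge M$. With probability at least $1-e^{-p}$, all $f,f'\in\mathcal F(K,s,\Lambda)$ with $Q(f)\le Q(f')$ satisfy*
$$R(f)\le C\{R(f')+Ksp\log p\}.$$

*Proof.* Counting labels, supports and values gives $\log|\mathcal F|\le n\log K+CKsp\log p$. The first term is absorbed by the second because $n\le p$.

Let $f_0=(m_i,\Sigma_i)_i$, $e_i=m_i-a_i$, $D_i=B_i-\Sigma_i$ and $H_i=3\Lambda I-2B_i$. Then $\Lambda I\preceq H_i\preceq5\Lambda I$, and expanding (1) gives
$$Q(f)-Q(f_0)=\sum_i(\|D_i\|_F^2+e_i^\top H_ie_i)+2\sum_i\{e_i^\top H_i\varepsilon_i-\varepsilon_i^\top D_i\varepsilon_i+\operatorname{tr}(D_i\Sigma_i)\}.$$
The first sum lies between $R(f)$ and $5\Lambda R(f)$. Apply (S1) with $t=\log|\mathcal F|+p+1$ and take a union bound. The second term is then at most $C\sqrt{tR(f)}+Ct\le R(f)/2+C't$ in absolute value, for every $f$. Comparing $f$ with $f'$ proves the lemma. ∎

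**Part (i).** Assign each observation to one of the sets in (d) at scale $h_n$, and choose a representative $(m(u),\Sigma(u))$ for each set. Delete its off-diagonal entries of size at most $h_n$, and round all remaining entries toward zero onto $\mathcal G$.

At most $s$ off-diagonal entries survive in each row. The change has row $\ell_1$ norm at most $c_0h_n^{1-q}+1\le2M$, so the new matrix has spectral norm at most $3M$. The squared $\circ$-norm of the change is at most $c_0h_n^{2-q}+1/p$.

With (S2), this gives $f'\in\mathcal F$ such that $R(f')\le Cnp\,c_0h_n^{2-q}$. Also $Ks\log p/n\le Cc_0h_n^{2-q}$. Lemma S1 completes the proof.

**Part (ii).** Let $1/\delta=\lceil C_0/h_n\rceil$ with $C_0$ large, and use $K=\delta^{-k}$ cells in the first $k$ coordinates. Set $s=\lfloor c_0\delta^{-q}/2\rfloor\ge1$ and $t=\lfloor p/(2s)\rfloor$. For large $n$ we have $t\ge p^{1/3}$.

For each cell $g$, let $\Pi_g$ be an $s\times s$ array of independent uniform $t\times t$ permutation matrices. With $\Sigma_0=I$, put
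$$\Sigma(u)=\Sigma_0+\psi(u)A(\Pi_{g(u)}). \tag{S4}$$
The perturbation has norm at most $s\delta\le1/2$ for large $C_0$, and $1+s\delta^q\le c_0$. Hence (a)–(d) hold.

Given an estimator, let $\widehat\Pi_g$ be the corresponding off-diagonal block of the average of $\widehat\Sigma_i/\delta$ over the core of $g$. Since $n/K\gg\log n$, with probability tending to one every core contains at least $cn/K$ observations. Jensen's inequality then gives
$$\mathcal L_n\ge\frac{c\delta^2}{Kp}\sum_g\|\widehat\Pi_g-\Pi_g\|_F^2. \tag{S5}$$

The permutations are specified by $T=Ks^2t\asymp Ksp$ values in $\{1,\dots,t\}$, and there are at least $(t/e)^T$ possibilities. Two possibilities within squared distance $T/8$ of a common point differ in at most $T/4$ values. Any ball of that squared radius therefore has prior mass at most
$$2^Tt^{T/4}(e/t)^T\le t^{-T/2}.$$

Comparing with the model $\Sigma=\Sigma_0$ bounds the mutual information between permutations and data by $n\delta^2\|A(\Pi_g)\|_F^2\le n\delta^2sp$. By Fano's inequality, the sum in (S5) is at most $T/8$ with probability at most
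$$\frac{n\delta^2sp+\log2}{(T/2)\log t}\le\frac{Cn\delta^{2+k}}{\log p}+o(1)\le\frac12,$$
provided $C_0$ is large. Thus $\mathcal L_n\ge cs\delta^2\ge c'c_0h_n^{2-q}$ with probability at least $1/2-o(1)$ under the prior, and hence under some model. ∎

### S.2.3 Proof of Theorem 2

Condition on the covariates, and let $G_{ii'}=\langle\Sigma_i,\Sigma_{i'}\rangle$.

**Lemma S2.** *Under (b) with $m=0$, $E\|P(W-G)P\|_2\le C\sqrt N\log^2n$.*

*Proof.* Write $P=OO^\top$, where the $N$ columns of $O$ are the normalized group indicators. The diagonal of $G$ contributes at most $M^2$.

For a set $J$ of observations with complement $J'$, let $(\cdot)_{JJ'}$ set all entries outside $J\times J'$ to zero. The off-diagonal part of $W-G$ is four times the average of $(W-G)_{JJ'}$ over all $J$. It therefore suffices to treat a fixed $J$.

Put $T_{ii'}=Y_{i'}^\top\Sigma_iY_{i'}/p$. The matrix $(T-G)_{JJ'}$ has independent centered columns. By (S1), its entries have variance at most $C/p$. Hence
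$$E\|(T-G)_{JJ'}O\|_F^2\le CnN/p\le CN .$$

Now condition also on the responses in $J'$, and let $\varrho=p^{-1}\|\sum_{i'\in J'}Y_{i'}Y_{i'}^\top\|_2$. The rows $Z_g$ of $Z=O^\top(W-T)_{JJ'}O$ are independent and centered. For a unit vector $x$,
$$(Zx)_g=\sum_{i\in J}O_{ig}\{Y_i^\top A_xY_i-\operatorname{tr}(A_x\Sigma_i)\},\qquad A_x=p^{-1}\sum_{i'\in J'}(Ox)_{i'}Y_{i'}Y_{i'}^\top .$$
Here $\|A_x\|_F\le\varrho$ and $\sum_iO_{ig}^2=1$. By (S1), $(Zx)_g$ is sub-exponential with scale $C\varrho$. Consequently
$$v:=\|EZZ^\top\|_2\vee\|EZ^\top Z\|_2\le CN\varrho^2,\qquad L^2:=E\max_g\|Z_g\|_2^2\le CN\varrho^2\log^2n .$$

Theorem I of Tropp (2015), applied to $Z$ as the sum of its independent centered rows, states that
$$E\|Z\|_2\le C\sqrt{v\log(2N)}+CL\log(2N).$$
This is at most $C\varrho\sqrt N\log^2n$. Finally, bilinear forms in the data matrix are sub-Gaussian by (b). A union bound over $1/4$-nets of the two unit spheres gives $E\varrho\le C(n+p)/p\le C$. ∎

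For a partition $\pi$ with averaging projection $P_\pi$, let $V_\pi(H)=n^{-1}\operatorname{tr}\{(I-P_\pi)H\}$. This is the within-cluster variance of points with Gram matrix $H$. Let $V_0$ be its value for $G$ and the initial partition. Let $V_K$ be its minimum for $G$ over partitions into at most $K$ clusters.

The matrix $\bar G=PGP$ is the Gram matrix of the group-averaged covariances. The triangle inequality gives
$$|V_\pi(G)^{1/2}-V_\pi(\bar G)^{1/2}|\le V_0^{1/2}. \tag{S6}$$
Thus $\bar v=\min_\pi V_\pi(\bar G)\le2(V_0+V_K)$. Since $P_\pi$ has rank at most $K$, we also have $\sum_{j>K}\mu_j(\bar G)\le n\bar v$.

By Lemma S2, $\|PWP-\bar G\|_2\le\tau$ with probability tending to one. On this event, $\|\widehat G-\bar G\|_2\le2\tau$, and Weyl's inequality gives $0\le\mu_j(\widehat G)\le\mu_j(\bar G)$.

Truncating both matrices at rank $K$ shows that $\widehat G-\bar G$ is within nuclear distance $2n\bar v$ of a matrix of rank at most $2K$. Its singular values beyond the first $2K$ therefore sum to at most $2n\bar v$, and its nuclear norm is at most $4K\tau+2n\bar v$. It follows that
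$$|V_\pi(\widehat G)-V_\pi(\bar G)|\le4K\tau/n+2\bar v\quad\text{for every }\pi .$$
With (S6), the partition $\widehat\pi$ of Step 2 satisfies $V_{\widehat\pi}(G)\le C(V_0+V_K+K\tau/n)$.

Each cluster contains a matrix $\Sigma_i$ whose mean squared distance to the members is at most twice the cluster variance. Rounding it onto $\mathcal G$ gives a competitor in Step 3. Lemma S1 holds for all labelings at once, so it applies to the data-dependent partition $\widehat\pi$. We obtain
$$\mathcal L_n\le C\Big(V_0+V_K+\frac{K\sqrt N\log^3n}{n}+\frac{K\log p}{n}\Big).$$

Take $K=\lceil Mh^{-k}\rceil$, so that $V_K\le Ch^2$ by (d) and (S2).

- For (i), $V_0=0$ and $N=n$. Take $h=h_n\vee(\log^3n/\sqrt n)^{1/(2+k)}$.
- For (ii), cubes of side $1/\lceil1/h\rceil$ give $V_0\le Ch^2$ and $N\le Ch^{-d}$. Take $h=h_n\vee(\log^3n/n)^{1/(2+k+d/2)}$.
- For (iii), Lemma S1 applied to these cubes gives $\mathcal L_n\le C(h^2+h^{-d}\log p/n)$. Take $h=(\log p/n)^{1/(2+d)}$. ∎

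### S.2.4 Proof of Theorem 3

Take $p$ even; for odd $p$, append an independent coordinate. Let $1/\delta=\lceil n^\alpha\rceil$, and use $N=\delta^{-d}$ cells in all $d$ coordinates. Put $K=\delta^{-k}$ and $\epsilon=1/(K+1)$.

Under both hypotheses, $U$ is uniform and $Y\mid U\sim N(0,\Sigma(U))$. Under $H_0$, $\Sigma=I$. Under $H_1$, first draw a uniform permutation matrix $\Pi_1$ of order $p/2$. Also draw independent $\eta_g\in\{-1,0,1\}$ with $\Pr(\eta_g=1)=\Pr(\eta_g=-1)=\epsilon/2$. Then set
$$\Sigma(u)=I+\eta_{g(u)}\psi(u)A(\Pi_1).$$

**Part (i).** We hide the unknown pattern among $K-1$ simulated ones. Draw independent uniform permutation matrices $\Pi_2,\dots,\Pi_K$. Select each cell independently with probability $(K-1)/(2K)$. Give each selected cell a uniform label $z\in\{2,\dots,K\}$ and a uniform sign. Among the first $n$ observations, redraw the responses in that cell from $N(0,I\pm\psi(U_i)A(\Pi_z))$.

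Run the estimator on these $n$ observations. We may assume its outputs are symmetric. Put $\widehat A_i=(\widehat\Sigma_i-I)/\|\widehat\Sigma_i-I\|_F$, with $0/0=0$. Reject $H_0$ when
$$\max_{i\le n<i'\le2n}|Y_{i'}^\top\widehat A_iY_{i'}-\operatorname{tr}\widehat A_i|>\log^2n .$$
Under $H_0$, the last $n$ responses are independent of the $\widehat A_i$. The maximum is then $O_p(\log n)$ by (S1).

Under $H_1$, give label 1 to the unselected cells with $\eta_g\ne0$. The labels are independent, and each of $1,\dots,K$ has probability $1/(2K)$.

The modified model satisfies (a)–(c). Its range lies in $K$ segments centered at $I$, each of max-norm length $2\delta$. One set suffices in (d) when $h\ge2\delta$. For $h<2\delta$, we need at most $K\lceil2\delta/h\rceil\le2^{k+1}h^{-k}$ sets. So (d) holds too.

Call $i$ *bad* if $\|\widehat\Sigma_i-\Sigma_i\|_\circ>\delta/2$. There are at most $n\min(1,4\mathcal L_n/\delta^2)$ bad indices, so their expected number is $o(n)$. Relabeling the $K$ patterns preserves both the prior and the function $\Sigma(\cdot)$. The expected number of bad indices with label 1 is therefore $o(n/K)$.

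Both $N/K$ and $n/K$ diverge. Hence, with probability tending to one, each half of the sample has at least $cn/K$ points in cores with label 1. Some such index $i\le n$ is then not bad, and
$$|\operatorname{tr}\{\widehat A_iA(\Pi_1)\}|\ge\frac{p\delta/2}{3\sqrt p\,\delta/2}=\frac{\sqrt p}3 .$$
For a core point $i'>n$ with label 1, the corresponding statistic has conditional mean at least $\delta\sqrt p/3\gg\log^2n$ in absolute value. Its fluctuation is $O_p(1)$ by (S1). So the test rejects with probability tending to one.

**Part (ii).** Let $L$ be the one-observation likelihood ratio for $(\Pi_1,\eta)$. Let $L'$ be that for an independent copy $(\Pi_1',\eta')$, and put $\kappa=E_0(LL')-1$.

Expand $\prod_iL_i=\sum_S\prod_{i\in S}(L_i-1)$ over subsets $S$ of the observations. Under $H_0$, terms with different $S$ are orthogonal. Those with $|S|>D$ are orthogonal to every statistic $f$ of order at most $D$. Cauchy–Schwarz gives
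$$(E_1f-E_0f)^2\le\operatorname{Var}_0(f)\sum_{j=1}^D\binom{2n}{j}E\kappa^j. \tag{S7}$$

For covariances $I+\Delta$ and $I+\Delta'$ with $\|\Delta\|_2,\|\Delta'\|_2<1$, Gaussian integration gives $E_0(LL'\mid U)=\det(I-\Delta\Delta')^{-1/2}$. Here this equals $F\{\eta_{g(U)}\eta'_{g(U)}\psi(U)^2\}$, where
$$F(t)=\prod_{l\ge1}(1-t^l)^{-\gamma_l}=1+\gamma_1t+\cdots$$
and $\gamma_l$ counts the $l$-cycles of the uniform permutation $\Pi_1\Pi_1'^\top$.

Fix $j\le1/(2\delta^2)$ and set $t_0=1/(2j)$. The coefficients of $F$ are nonnegative. Thus $\gamma_1\le F(t_0)/t_0$, and $|F(t)-1-\gamma_1t|\le(t/t_0)^2F(t_0)$ for $|t|\le t_0$. Integrating over $U$ yields
$$|\kappa|\le F(t_0)\{2j\delta^2|S_1|+4j^2\delta^4S_2\},\qquad S_1=\frac1N\sum_g\eta_g\eta'_g,\quad S_2=\frac1N\sum_g|\eta_g\eta'_g| .$$

The cycle counts satisfy $E\prod_l\binom{\gamma_l}{b_l}\le\prod_l(l^{b_l}b_l!)^{-1}$ for all integers $b_l\ge0$. Indeed, equality holds if $\sum_l lb_l\le p/2$, and the left side vanishes otherwise (see Arratia and Tavaré, 1992). Put $x_l=(1-t_0^l)^{-j}$, so that $1\le x_l\le1+2jt_0^l$. Binomial expansion gives
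$$EF(t_0)^j=E\prod_lx_l^{\gamma_l}\le\exp\sum_l\frac{x_l-1}{l}\le e^2 .$$

By Bernstein's inequality,
$$(E|S_1|^j)^{1/j}\le C(\epsilon\sqrt{j/N}+j/N),\qquad (ES_2^j)^{1/j}\le C(\epsilon^2+j/N).$$
These variables are independent of $F$. Therefore
$$(E|\kappa|^j)^{1/j}\le Cj^3\big(\delta^{2+k+d/2}+\delta^{2+d}+\delta^{4+2k}\big)\le Cj^3\delta^{2+d_*}.$$

Since $\binom{2n}j\le(2en/j)^j$, the sum in (S7) is at most $\sum_{j\ge1}(CnD^2\delta^{2+d_*})^j$. Take $D=\lfloor n^\zeta\rfloor$ with $0<\zeta<2\alpha$ and $2\zeta<\alpha(2+d_*)-1$. Then $D\le1/(2\delta^2)$ for large $n$, and the sum tends to zero. ∎

### S.2.5 Proof of Theorem 4

Write $r=r_n$ in (i) and $r=h_n$ in (ii). In (i), let $\Sigma_i$ denote the covariance of the first member of pair $i$. All bounds below hold simultaneously with probability tending to one.

**Step 1: the pilot distorts distances by only a constant factor.** The quadratic forms $n^{-1}\sum_\nu\langle\cdot,\Sigma(U'_\nu)\rangle^2$ and $E\langle\cdot,\Sigma(U)\rangle^2$ define two operators. Their expected squared Hilbert–Schmidt distance is at most $M^4/n$.

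By Cauchy–Schwarz, replacing $\Sigma(U'_\nu)$ by $B_\nu$ changes the square root of the first form at $\Delta$ by at most $o_p(1)\|\Delta\|_\circ$, uniformly in $\Delta$. Condition (e) now gives
$$c\|\Delta\|_{\max}\le\|\Delta\|_B\le C\|\Delta\|_{\max}\quad\text{for all }\Delta=\Sigma(u)-\Sigma(v). \tag{S8}$$
The pilot error enters multiplicatively, which is why its rate is irrelevant.

**Step 2: single observations are located accurately.** Condition on the pilot sample and all covariates. The $X_i$ are then independent.

Their centered versions satisfy the moment bound in (b) with a larger constant. To see this for $(\varepsilon-\varepsilon')/\sqrt2$, apply (b) to $\varepsilon$ with linear coefficient $a/\sqrt2-A\varepsilon'$. Then apply it to $\varepsilon'$ with matrix $A/2+2M^2A^2$, taking $\|A\|_2\le1/(2M^2)$. So (S1) applies to the $X_i$.

Let $S_i=E(X_iX_i^\top)$ and $\xi_i=X_iX_i^\top-S_i$. In (ii), $S_i=\Sigma_i$. In (i), $S_i-\Sigma_i=\Delta/2+bb^\top$, where $\Delta$ is a difference of covariances within a fine cube and $b=EX_i$ has $\|b\|_\infty\le Mw_n$. By (a), (S8) and $|\langle bb^\top,B_\nu\rangle|\le M\|b\|_\infty^2$,
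$$\|S_i-\Sigma_i\|_{\max}+\|S_i-\Sigma_i\|_B\le Cr. \tag{S9}$$
Apply (S1) to each $\langle\xi_i,B_\nu\rangle$ and take a union bound. Since $p\ge n\vee n^{4/(2+k)}$,
$$\max_i\|\xi_i\|_B\le C\sqrt{\log n/p}\le Ch_n^2\le Cr^2. \tag{S10}$$

**Step 3: the neighborhoods have the right size.** Define the conditionally deterministic quantities
$$\beta^*_{ii'}=\phi(\|S_i-S_{i'}\|_B/h),\qquad \mathcal N_i=\{i':\|S_i-S_{i'}\|_B\le3h\}.$$
By (S10), both $\beta_{ii'}$ and $\beta^*_{ii'}$ vanish outside $\mathcal N_i$, and $|\beta_{ii'}-\beta^*_{ii'}|\le Cr$. By (S8) and (S9), for $i'\in\mathcal N_i$ both $\Sigma_{i'}$ and $S_{i'}$ are within $Cr$ of $\Sigma_i$ in max norm.

We have $nr^k\ge\log p/r^2\gg\log n$. Fix a multiple of $r$. By (e) and Chernoff's bound, every max-norm ball of that radius centered at the true covariance of a sample point contains the covariances of $\asymp nr^k$ sample points. In particular, $|\mathcal N_i|\le Cnr^k$.

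Conversely, at least $cnr^k$ observations have covariance within $r$ of $\Sigma_i$. In (i), their fine cubes contain at least a third as many pairs, and each such pair has $\|\Sigma_{i'}-\Sigma_i\|_{\max}\le r+Mw_n$. By (S8)–(S10), these pairs, or the observations themselves in (ii), have weight one when $C_1$ is large. Hence $\sum_{i'}\beta_{ii'}\ge cnr^k$.

**Step 4: selection does not spoil the average.** Decompose
$$\sum_{i'}\beta_{ii'}(X_{i'}X_{i'}^\top-\Sigma_i)=\sum_{i'}\beta_{ii'}(S_{i'}-\Sigma_i)+\sum_{i'}\beta^*_{ii'}\xi_{i'}+\sum_{i'}(\beta_{ii'}-\beta^*_{ii'})\xi_{i'} .$$
By Step 3, the first sum has max norm at most $Cnr^{k+1}$.

The second sum has deterministic weights. By (S1) and a union bound over $i$ and the $p^2$ entries, its max norm is at most $C(\sqrt{nr^k\log p}+\log p)\le Cnr^{k+1}$.

For the third sum, apply (S1) to each of the $2^{|\mathcal N_i|}$ signed sums of an entry, with $t=|\mathcal N_i|+4\log p$. This gives, for all $i,j,l$,
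$$\sum_{i'\in\mathcal N_i}|(\xi_{i'})_{jl}|\le C(|\mathcal N_i|+\log p)\le Cnr^k .$$
Since $|\beta_{ii'}-\beta^*_{ii'}|\le Cr$, the third sum is also at most $Cnr^{k+1}$.

Dividing by $\sum_{i'}\beta_{ii'}$ shows that the unthresholded estimate is within $Cr$ of $\Sigma_i$ in max norm. In (i), every fine cube contains a pair, and $\|\Sigma(u)-\Sigma_i\|_{\max}\le Mw_n$ throughout that cube. For large $C_2$, (S3) now gives all the assertions. ∎

### S.2.6 Proof of Theorem 5

Let $\Sigma_0(u)$ be diagonal, with entries $1+u_1,\dots,1+u_k$, each repeated $\lfloor p/k\rfloor$ or $\lceil p/k\rceil$ times.

**The term $h_n$.** Use (S4) with this $\Sigma_0(u)$ and $s=1$. Conditions (a)–(d) are immediate.

To check (e), put $x=\max_{j\le k}|u_j-v_j|$. The diagonal part $\Delta_0$ of $\Delta=\Sigma(u)-\Sigma(v)$ has size $\asymp x$ in both $\|\cdot\|_{\max}$ and $\|\cdot\|_\circ$. The off-diagonal part has size at most $4x$ in both. Moreover,
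$$\langle\Delta,\Sigma(U)\rangle=\langle\Delta_0,\Sigma_0(U)\rangle+O(\delta x),$$
and the first term has variance at least $cx^2$. So (e) holds for large $n$.

Since $\Sigma_0(u)\succeq I$, the information bound in Section S.2.2 is unchanged. That argument gives $\max_i\|\widehat\Sigma_i-\Sigma_i\|_\circ\ge ch_n$ with probability at least $1/2-o(1)$. The spectral norm is at least as large.

These matrices have at most two nonzero entries per row. By (S3), thresholding converts a max-norm error of at most $c'h_n$ into a $\circ$-error of at most $Cc'h_n$. Taking $c'$ small gives the max-norm bound. The bounds for the supremum over $u$ follow by evaluating at the $U_i$.

**The term $(\log n/n)^{1/d}$.** Use cells in all $d$ coordinates, with $1/\delta=\lceil(2n/\log n)^{1/d}\rceil$. Draw independent fair bits $\omega_g$, let $e_1$ be the first coordinate vector, and put
$$\Sigma(u)=\Sigma_0(\Phi(u)),\qquad \Phi(u)=u+\tfrac18\,\omega_{g(u)}\psi(u)e_1 .$$
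The map $\Phi$ is a bi-Lipschitz bijection of $[0,1]^d$ with Jacobian in $[1/2,3/2]$. Hence $\Phi(U)$ has a density in $[2/3,2]$, and (a)–(e) hold.

The expected number of empty cells is $\delta^{-d}(1-\delta^d)^n\to\infty$, and their indicators are negatively correlated. Some cell is therefore empty with probability tending to one. Given the design, its bit is independent of the responses. The two possible matrices at its center differ by at least $c\delta$ in each of the three norms. Any estimator thus errs by at least $c\delta/2$ with probability at least $1/2-o(1)$.

Choosing the construction that gives the larger of the two terms proves the theorem. ∎

In the last construction, for any cell size $\delta$, changing one bit produces a Kullback–Leibler divergence of at most $Cnp\,\delta^{2+d}$. For fixed $p\ge k$, Le Cam's two-point method with $\delta\asymp n^{-1/(2+d)}$ gives the slower rate stated after Theorem 5.
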